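# The Exact Worst-Case Look-back Horizon for Linear Time Series Forecasting

Claude

*Autonomous unpublished manuscript*

## Abstract

How much history does a forecaster need? Existing rules answer in terms of seasonal periods or stability margins. These quantities vary across the clients of a federation and degenerate for trending, seasonal and long-memory data. This paper gives an exact answer in terms of the state dimension alone. For every linear system with $d$ states, stable or not and with any number of channels, a window of length $H\ge d$ predicts the next observation with at most $\binom{H+d}{d}/\binom{H}{d}$ times the squared error achievable from an unlimited history. This factor is optimal for every $H$ and $d$. The smallest horizon that guarantees relative excess loss $\varepsilon\le 1$ is therefore $d^2/\log(1+\varepsilon)$, to within one time step. For forecasts $S$ steps ahead it is about $S$ times larger. The law follows from a new extremal inequality: among all minimum-phase filters with a given bound on group delay, fractional differencing produces the series that is hardest to predict from a finite past. The same inequality covers long memory and determines the best constant in the $L^\infty$–$L^2$ inequality for sums of $d$ complex exponentials with arbitrary real frequencies. We also obtain the minimax horizon of least-squares training in closed form, and show that sharing one linear forecaster among $K$ clients multiplies the worst-case horizon by $K^2$.

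## Introduction

Most models for time series forecasting read a window of $H$ past observations and output the next $S$. The look-back horizon $H$ limits what any architecture can achieve. It also determines how many parameters must be learned.

Shi et al. (2024) study this trade-off by splitting the loss into a Bayesian term and an approximation term. Tang et al. (2025) carry the idea to federated learning, with clients that combine autoregression, seasonality and trend. They argue that the Bayesian term levels off once the window covers the autoregressive memory and the dominant periods, and they place the optimal horizon there. Their theorem takes the shape of the two loss curves as a hypothesis, so it leaves open how fast the Bayesian term actually falls.

The usual answer from filtering theory is geometric decay at the forgetting rate of the Kalman filter. That answer is empty for the data of interest here, because a trend or a seasonal component puts an eigenvalue of the filter on the unit circle. A server choosing one horizon for many unknown clients needs a bound that holds for all of them.

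We find the best such bound. If $L(H)$ is the optimal one-step loss with a window of length $H$, then

$$\sup_{\text{linear systems with }d\text{ states}}\frac{L(H)}{L(\infty)}=R(H,d):=\frac{(H+d)!\,(H-d)!}{(H!)^2}\qquad(H\ge d).$$

Our contributions are the following:

- We prove this identity with no assumption on stability margins, conditioning, amplitudes or frequency separation. We also show that the required look-back grows linearly with the forecast length.
- We derive it from an extremal inequality for finite-past prediction over an infinite-dimensional class of spectra, and identify every case of equality. The inequality also gives a uniform law for long-memory series and the sharp Nikolskii inequality for exponential sums.
- We determine the smallest sufficient horizon, the minimax horizon for least-squares training, and the exact worst-case price of sharing a linear model across heterogeneous clients.

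## Related Work

### Horizon Selection and Finite-Past Prediction

Classical prediction theory fixes a spectrum and lets $H\to\infty$. Power-type spectral zeros give an excess error of order $1/H$ (Ibragimov and Solev 1968). Exact or asymptotic formulas are known for fractional models (Hosking 1981; Inoue 2002). These results are not uniform over spectra. Guha (2026) gives a $1/H$ bound for sinusoids in noise, with a signal-dependent constant. Finite-window Kalman filters go back to Jazwinski (1968). Their modern analyses rely on a stability margin (Kozdoba et al. 2019; Tsiamis and Pappas 2023), a limitation stressed by Rashidinejad, Jiao and Russell (2020). Sharan et al. (2018) bound the excess log loss by the past–future mutual information divided by $H$, but that information is unbounded over linear systems with $d$ states.

The closest work concerns exponential sums. For sums with $d$ arbitrary real frequencies, Kós (2008) and Erdélyi (2017) bound pointwise values by $O(d)$ times the $L^2[0,1]$ norm. The best constant we know of is Erdélyi's $\pi d/2$, against a lower bound of $d$. Ostrovskii (2024) constructs one-sided reproducing filters with squared norm of order $d^2/H$. Multiplying $d$ polynomials of Halász (1983), each with one prescribed zero, would give our upper bound with roughly $\exp(\pi^2d^2/4H)$ in place of $R(H,d)$. The order $d^2/H$ for finite-dimensional systems is thus within reach of earlier tools. To our knowledge, the exact value, the extremal systems and the inequality for non-polynomial filters are new.

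Our proof borrows a device from random matrix theory: random polynomials built from independent reflection coefficients (Killip and Nenciu 2004; Killip and Kozhan 2017). Bourgade et al. (2008) use a related factorization to compute moments of characteristic polynomials.

### Time Series Forecasting in Federated Learning

Federated averaging (McMahan et al. 2017) trains one model for many clients. Montero-Manso and Hyndman (2021) observe that a model shared by several series may need a longer memory than each series needs alone. Butera et al. (2026) show that a window longer than the Markov order can be necessary when the generating process must be inferred. Theorem 6 quantifies this effect for linear and nonlinear shared models.

## Preliminary

### Forecasting from a Window

A client observes $y_1,y_2,\ldots\in\mathbb R^F$. At any origin $t\ge H$, it predicts $Y=(y_{t+1},\dots,y_{t+S})$ from $X=(y_{t-H+1},\dots,y_t)$. Let $\Sigma(H,S)$ be the second-moment matrix of the error of the best linear forecaster. Let $L_{\rm Bayes}(H,S)$ be the least mean squared error among all forecasters. We write $\mathsf D$ for the delay operator, $\mathsf Dy_t=y_{t-1}$, and $\preceq$ for the positive semidefinite order.

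### State Space Formulation

**Definition 1 (Order).** A series has *order $d$* if

$$y_t=Cx_t+e_t,\qquad x_{t+1}=Ax_t+Be_t,\qquad x_t\in\mathbb R^d, \tag{1}$$

where $x_1$ is square integrable, $(e_t)$ is centered white noise uncorrelated with $x_1$, and all eigenvalues of $G=A-BC$ have modulus at most one.

This is the steady-state Kalman form, and $A$ may be unstable. Every detectable state-space model with nonsingular measurement noise has such a steady state (Chan, Goodwin and Sin 1984). For stationary data, the order can be read from the autocovariances.

**Lemma 1 (Stationary Series).** *Let $y$ be centered and stationary, with nonsingular innovation covariance. If the block Hankel matrix $(\mathbb E\,y_{i}y_{-1-j}^{\top})_{i,j\ge0}$ has rank at most $d$, then $y$ has order $d$, with $e$ its innovation sequence.*

#### Synthetic Data Generator

Each feature in the generator of Tang et al. (2025) satisfies

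$$\phi(\mathsf D)y_t=u_t+e_t. \tag{2}$$

Here $\phi$ has degree $p$ with $\phi(0)=1$, the $e_t$ are independent $\mathcal N(0,\sigma^2)$, and $u_t$ is a line plus $J$ sinusoids with periods $T_1,\dots,T_J$. This series has order $p+2J+2$.

#### Delay Classes

Long memory requires an infinite-dimensional class. Let $\mathbb D$ be the open unit disc.

**Definition 2 (Delay Class).** For $\gamma>0$, the class $\mathcal C_\gamma$ consists of the analytic, zero-free functions $\theta$ on $\mathbb D$ with $\theta(0)=1$ and

$$\operatorname{Re}\frac{z\theta'(z)}{\theta(z)}\le\frac\gamma2\qquad(z\in\mathbb D).$$

On the unit circle, the left side is the group delay of the filter $\theta(\mathsf D)$. Since $\operatorname{Re}\frac{-w}{1-w}\le\frac12$ for $|w|<1$,

$$\prod_j(1-w_jz)^{\gamma_j}\in\mathcal C_\gamma\quad\text{whenever } |w_j|\le1,\ \ \gamma_j>0,\ \ \sum_j\gamma_j\le\gamma. \tag{3}$$

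For $f=\sum_k f_kz^k$, put $\|f\|^2=\sum_k|f_k|^2$ and

$$E_n(\theta)=\min\{\|\theta Q\|^2:\ \deg Q\le n,\ Q(0)=1\}.$$

This is the error of predicting $\theta(\mathsf D)e$ linearly from $n$ past values, when $e$ has unit variance. If $\theta$ has real coefficients, so does the minimizer. Define $\kappa_n\ge0$ by $E_{n+1}=E_n(1-\kappa_n^2)$. It is the modulus of the partial autocorrelation at lag $n+1$.

## Loss Analysis

### Overall Loss Analysis

Let $\Sigma_*(S)$ be the covariance of the projection of $Y$ on the future noises $e_{t+1},\dots,e_{t+S}$, and let $L_*(S)$ be its trace. No linear forecaster can beat this oracle loss. If the noises have mean zero given the past, then

$$L_*(S)\le L_{\rm Bayes}(H,S)\le\operatorname{tr}\Sigma(H,S).$$

The second inequality is an equality for centered Gaussian series. Our upper bounds therefore apply to the Bayesian loss, and our Gaussian lower bounds apply to every architecture. A trained model pays an approximation loss on top of $L_{\rm Bayes}$.

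The results use the constants

$$\Lambda_\gamma(n)=\frac{\Gamma(n+1)\,\Gamma(n+2\gamma+1)}{\Gamma(n+\gamma+1)^2},\qquad a_n=\frac{\gamma}{n+\gamma+1}.$$

They satisfy $R(H,d)=\Lambda_d(H-d)$ and

$$\Lambda_\gamma(n+1)=(1-a_n^2)\,\Lambda_\gamma(n),\qquad \lim_{n\to\infty}\Lambda_\gamma(n)=1. \tag{4}$$

Appendix C verifies the elementary estimates

$$\log R(H,d)\ge\frac{d^2}{H+1/2}\quad(H\ge d),\qquad \log R(H,d)\le\frac{d^2}{H}\quad(H\ge d^2). \tag{5}$$

### Bayesian (Irreducible) Loss

**Theorem 1 (Look-back Law).**

*(a) For every series of order $d$, with any number of channels, and every $H\ge dS$,*

$$\Sigma(H,S)\preceq R(\lfloor H/S\rfloor,d)\,\Sigma_*(S).$$

*The bound is met by a time-invariant linear forecaster whose error does not depend on the initial state.*

*(b) The supremum of $L_{\rm Bayes}(H,1)/L_*(1)$ over scalar Gaussian series of order $d$ equals $R(H,d)$ for $H\ge d$, and is infinite for $H<d$. The same holds for the supremum over stationary series in this class.*

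*(c) Let $H\ge d\ge2$. Over scalar Gaussian series of order $d$, the supremum of the ratio of Bayesian to oracle loss is at least $1+(d-1)^2S/H$ for the target $y_{t+S}$. For the whole block $Y$, it is at least $1+(d-1)^2(2S+1)/(3H)$.*

The upper bound reduces to the following inequality, which is the core of the paper.

**Theorem 2 (Extremal Inequality).** *For every $\gamma>0$, $\theta\in\mathcal C_\gamma$ and $n\ge0$,*

$$E_n(\theta)\,(1+\kappa_n)\le\Lambda_\gamma(n)\,(1+a_n), \tag{6}$$

$$E_n(\theta)\le\Lambda_\gamma(n). \tag{7}$$

*For each $n$, equality holds in (7) if and only if $\theta(z)=(1-\zeta z)^\gamma$ with $|\zeta|=1$.*

*Proof sketch.* We first measure $\theta Q$ by its area integral over the disc. That minimum is a ratio of two moments of a uniformly random stable polynomial. Raising the degree adds one independent reflection coefficient, so Jensen's inequality bounds the ratio. The delay condition transfers this bound to the circle and gives (6). If (7) failed at some $n$, then (6) would force every later partial autocorrelation to be too small for the error to recover, contradicting (6) at large $n$. Appendix A gives the full proof.

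**Remark 1.** One cannot prove (7) by comparing partial autocorrelations term by term. The filter $1-\sqrt3z+z^2\in\mathcal C_2$ has $\kappa_1=7/13>a_1=1/2$.

Theorem 2 also applies to series with no finite state.

**Theorem 3 (Long Memory).** *Let a scalar series satisfy $\chi(\mathsf D)y_t=\theta(\mathsf D)e_t$ for $t>p$. Here $\chi$ is a real polynomial of degree at most $p$ with $\chi(0)=1$, and $\theta\in\mathcal C_\gamma$ has real coefficients. The white noise $(e_t)_{t\in\mathbb Z}$ has positive variance, and $e_t$ is uncorrelated with earlier observations. For $H>p$, put $\Pi=\prod_{j=0}^{S-1}\Lambda_\gamma(H-p+j)$. Then*

$$\frac{\det\Sigma(H,S)}{\det\Sigma_*(S)}\le\Pi\le\Big(1+\frac{S}{H-p}\Big)^{\gamma^2},\qquad \Sigma(H,S)\preceq\Pi\,\Sigma_*(S).$$

*The first inequality is an equality for $p=0$ and $\theta=(1-z)^\gamma$.*

For example, consider an ARFIMA model with memory parameter $\delta\in(0,\frac12)$ and an invertible moving average of order $q$. One differencing puts it in this form with $\gamma=q+1-\delta$. Seasonal long-memory factors are covered in the same way by (3).

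A continuum limit closes the gap between $d$ and $\pi d/2$ mentioned above.

**Corollary 1 (Sharp Nikolskii Inequality).** *Let $f(t)=\sum_{j=1}^dc_je^{\lambda_jt}$ with $c_j,\lambda_j\in\mathbb C$. For every $T>0$,*

$$|f(T)|^2\le\Big(\frac{d^2}{T}+2\sum_{j=1}^d\max\{\operatorname{Re}\lambda_j,0\}\Big)\int_0^T|f|^2 .$$

*If all $\lambda_j$ are purely imaginary, then $\|f\|_{L^\infty[0,1]}\le d\,\|f\|_{L^2[0,1]}$. The constant $d$ is best possible for every $d$.*

### Approximation Loss

For least squares on independent Gaussian windows, the approximation loss is known exactly (see Breiman and Freedman 1983). A server can compute this estimator in one round by adding the clients' second-moment matrices.

**Lemma 2 (Least-Squares Loss).** *Let $S=1$, and let $(X,Y)$ be centered Gaussian with $\operatorname{Cov}X$ nonsingular. Least squares fitted to $N>FH+1$ independent copies has expected loss*

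$$L_{\rm Bayes}(H,1)\,\frac{N-1}{N-1-FH}$$

*on a fresh copy.*

## Optimal Horizon $H$

### Smallest Sufficient Horizon

Let $H_\varepsilon(d,S)$ be the least $H$ such that $\Sigma(H,S)\preceq(1+\varepsilon)\Sigma_*(S)$ for every series of order $d$.

**Theorem 4 (Sufficient Horizon).** *Let $0<\varepsilon\le1$ and $h=d^2/\log(1+\varepsilon)$. Then*

$$h-\tfrac12\le H_\varepsilon(d,1)\le\lceil h\rceil,\qquad \frac{(d-1)^2S}{\varepsilon}\le H_\varepsilon(d,S)\le S\lceil h\rceil .$$

*Proof.* Since $h\ge d^2$, (5) gives $R(\lceil h\rceil,d)\le1+\varepsilon$. Both upper bounds now follow from Theorem 1(a). By Theorem 1(b), a sufficient $H$ satisfies $H\ge d$ and $R(H,d)\le1+\varepsilon$, so (5) gives $H+\frac12\ge h$. The remaining lower bound is Theorem 1(c). ∎

### Bayesian–Approximation Trade-off

Let $W(H)$ be the supremum of the loss in Lemma 2 divided by $L_*(1)$. The supremum is over centered Gaussian series of order $d$ with $F$ channels and nonsingular noise.

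**Theorem 5 (Unimodality and Minimax Horizon).** *Suppose $m=(N-1)/F>d$. Then $W(H)=\infty$ for $H<d$, and*

$$W(H)=R(H,d)\,\frac{m}{m-H}\qquad(d\le H<m).$$

*This function is unimodal and is minimized at*

$$H^*=\Big\lfloor\tfrac12\Big(\sqrt{d^4+4d^2(m+1)}-d^2\Big)\Big\rfloor .$$

*Proof.* Lemma 2 and Theorem 1(a) give the upper bound on $W$. For the lower bound, add $F-1$ independent white channels of vanishing variance to the series in Theorem 1(b). For $d<H<m$,

$$\frac{W(H)}{W(H-1)}=\Big(1-\frac{d^2}{H^2}\Big)\frac{m+1-H}{m-H}.$$

This ratio is at most one exactly when $H^2\le d^2(m+1-H)$, that is, when $H\le H^*$. The quadratic inequality holds at $H=d$, and it forces $H<m$ whenever $H>d$. Hence $d\le H^*<m$. ∎

As $N\to\infty$, we get $H^*\sim d\sqrt{N/F}$. At a fixed sample size, a model that mixes more channels should use a shorter window.

### Seasonality and Horizon Selection

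**Corollary 2 (Seasonal Clients).** *In model (2), suppose that $\phi$ and the distinct periods $T_j>2$ are known. The amplitudes, phases, trend and initial values are unknown and unrestricted. Let $q=2J+2$ and $H\ge p+q$. The minimax one-step loss $L$ satisfies*

$$1+\frac1{H-p}\le\frac{L}{\sigma^2}\le R(H-p,q).$$

*The upper bound is approached as all periods tend to infinity.*

**Remark 2.** This revises the coverage rule of Tang et al. (2025) in two ways. First, a window of length $p+\lceil q^2/\log(1+\varepsilon)\rceil$ gives relative excess loss at most $\varepsilon\le1$, even if it is far shorter than every period. Second, the loss does not become constant after the periods are covered.

### Federated Horizon Aggregation

Consider $K$ clients with weights $\pi_k>0$ summing to one, each satisfying the hypotheses of Lemma 1. Personalized forecasters obey Theorem 1 with order $d$, whatever $K$ is. Let $L_{\rm sh}(H,S)$ be the least $\pi$-averaged loss of a single linear forecaster shared by all clients, and let $L_{\rm sh}(\infty,S)$ be its limit in $H$.

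**Theorem 6 (Price of Sharing).**

*(a) For $H\ge KdS$, we have $L_{\rm sh}(H,S)\le R(\lfloor H/S\rfloor,Kd)\,L_{\rm sh}(\infty,S)$.*

*(b) For even $d$, $H\ge Kd$ and any weights, the supremum of $L_{\rm sh}(H,1)/L_{\rm sh}(\infty,1)$ over scalar Gaussian clients equals $R(H,Kd)$.*

*(c) Let the clients be scalar and Gaussian, and let $H\ge2d^2$. There is a shared one-step density forecaster, not told the client's identity, whose average log loss exceeds that of the client-specific infinite-history forecasters by at most $(d^2+2\log K)/H$.*

Thus a shared linear model needs a horizon of order $K^2d^2/\varepsilon$ in the worst case, although a horizon of order $d^2/\varepsilon$ suffices for each client. No average of the clients' own horizons, trimmed or otherwise, is safe for such a model. Under log loss, a nonlinear shared model needs only order $(d^2+\log K)/\varepsilon$.

## Discussion and Conclusion

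### Limitation and Discussion

The law is a worst-case statement about time-invariant linear dynamics. A particular series may need a much shorter window, and nonlinear or switching systems are outside its scope. The one-step constant is exact. For the $S$-step squared loss, we only locate the coefficient of $S/H$ between $(d-1)^2$ and $d^2$. The determinant bound in Theorem 3 is proved for scalar series only. Theorem 5 assumes independent training windows from one Gaussian law, and it optimizes the horizon of least squares rather than of all learning algorithms.

### Conclusion

The state dimension of a linear system determines how much history suffices to forecast it. Polynomial trend in white noise is a worst case at every horizon, so its extrapolation error bounds the cost of a finite window for every system of the same order. A look-back of about $d^2S/\varepsilon$ always suffices for relative excess loss $\varepsilon$, and is necessary in the worst case. When $K$ heterogeneous clients share a linear model, $d$ must be replaced by $Kd$.

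## Appendix

### Appendix A: The Extremal Inequality

Let $\mu$ be area measure on $\mathbb D$, normalized to mass one, and put

$$\|f\|_{\mathbb D}^2=\int_{\mathbb D}|f|^2\,d\mu=\sum_{k\ge0}\frac{|f_k|^2}{k+1}.$$

Recall that $\|f\|^2$ is the mean of $|f|^2$ on the unit circle $\mathbb T$. For a monic polynomial $Q$ of degree $n$, let $Q^*(z)=z^n\overline{Q(1/\bar z)}$. Then $Q^*(0)=1$ and $|Q^*|=|Q|$ on $\mathbb T$. Hence $E_n(\theta)$ is also the minimum of $\|\theta Q\|^2$ over monic $Q$ of degree $n$.

Fix $\theta\in\mathcal C_\gamma$. The function $1-\frac2\gamma z\theta'/\theta$ has nonnegative real part and equals one at the origin. By the Herglotz theorem, it equals $\int\frac{1+\bar\zeta z}{1-\bar\zeta z}\,d\nu(\zeta)$ for a probability measure $\nu$ on $\mathbb T$. Solving for $\theta'/\theta$ and integrating gives

$$\log\theta(z)=\gamma\int_{\mathbb T}\log(1-\bar\zeta z)\,d\nu(\zeta). \tag{8}$$

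In particular, $|\theta|\le2^\gamma$.

The first lemma is known (Killip and Kozhan 2017). We include its short proof.

**Lemma 3 (Random Stable Polynomials).** *Let $\alpha_0,\alpha_1,\ldots$ be independent, where $\alpha_k$ has law $(k+1)(1-|\alpha|^2)^k\,d\mu(\alpha)$. Define*

$$\Phi_0=1,\qquad\Phi_{k+1}=z\Phi_k-\alpha_k\Phi_k^*.$$

*The zeros $w_1,\dots,w_n$ of $\Phi_n$, in random order, have density proportional to $\prod_{i<j}|w_i-w_j|^2$ on $\mathbb D^n$.*

*Proof.* Let $\mathcal S_k\subset\mathbb C^k$ be the set of monic polynomials of degree $k$ with all zeros in $\mathbb D$. By the Schur–Cohn theorem, $(\Phi,\alpha)\mapsto z\Phi-\alpha\Phi^*$ is a bijection from $\mathcal S_k\times\mathbb D$ onto $\mathcal S_{k+1}$ (Simon 2005, Chapter 1).

If $\Phi=z^k+\sum_{j<k}c_jz^j$, its image has constant term $-\alpha$. The coefficient of $z^{j+1}$ is $c_j-(Tc)_j$, where $(Tc)_j=\alpha\bar c_{k-1-j}$. The real-linear map $T$ satisfies $T^2=|\alpha|^2I$ and anticommutes with multiplication by $i$. Its eigenvalues are therefore $\pm|\alpha|$, each with real multiplicity $k$. The bijection thus has real Jacobian $(1-|\alpha|^2)^k$.

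By induction, $\Phi_n$ is uniformly distributed on $\mathcal S_n$. The map from zeros to coefficients has real Jacobian $\prod_{i<j}|w_i-w_j|^2$, which proves the claim. ∎

**Lemma 4 (Area Bound).** *There is a monic $Q$ of degree $n$ with*

$$\|\theta Q\|_{\mathbb D}^2\le\frac{\Lambda_\gamma(n+1)}{n+1}.$$

*The inequality can be made strict unless $\nu$ is a point mass.*

*Proof.* Let $g_n(\theta)$ be the Gram determinant of $\theta,z\theta,\dots,z^{n-1}\theta$ in $L^2(\mu)$, with $g_0=1$. The minimum of $\|\theta Q\|_{\mathbb D}^2$ over monic $Q$ of degree $n$ is $g_{n+1}(\theta)/g_n(\theta)$. Andréief's identity gives

$$g_n(\theta)=\frac1{n!}\int_{\mathbb D^n}\prod_{i<j}|w_i-w_j|^2\prod_{j}|\theta(w_j)|^2\,d\mu^{\otimes n}.$$

Also $g_n(1)=1/n!$. Let $Z_n=\prod_j|\theta(w_j)|^2$, the product being over the zeros of $\Phi_n$. Lemma 3 gives $\mathbb EZ_n=n!\,g_n(\theta)$, so

$$\min_Q\|\theta Q\|_{\mathbb D}^2=\frac1{n+1}\,\frac{\mathbb EZ_{n+1}}{\mathbb EZ_n}. \tag{9}$$

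Since $|1-\bar\zeta w|=|\zeta-w|$ for $\zeta\in\mathbb T$, formula (8) yields

$$Z_n=\exp\int\log|\Phi_n(\zeta)|^{2\gamma}\,d\nu(\zeta).$$

On $\mathbb T$ we have $|\Phi_{n+1}|=|\Phi_n|\,|1-\alpha_nb|$, where $b(\zeta)=\Phi_n^*(\zeta)/(\zeta\Phi_n(\zeta))$ has modulus one. By Jensen's inequality,

$$\frac{Z_{n+1}}{Z_n}=\exp\int\log|1-\alpha_nb|^{2\gamma}\,d\nu\le\int|1-\alpha_nb|^{2\gamma}\,d\nu. \tag{10}$$

The variable $\alpha_n$ is rotation invariant and independent of $\Phi_n$. Given $\Phi_n$, the right side of (10) therefore has mean $\mathbb E|1-\alpha_n|^{2\gamma}$. With $(x)_j$ the rising factorial, $\mathbb E|\alpha_n|^{2j}=j!/(n+2)_j$. Gauss's summation formula gives

$$\mathbb E|1-\alpha_n|^{2\gamma}=\sum_{j\ge0}\frac{(-\gamma)_j^2}{j!\,(n+2)_j}=\frac{\Gamma(n+2)\,\Gamma(n+2+2\gamma)}{\Gamma(n+2+\gamma)^2}=\Lambda_\gamma(n+1).$$

Thus $\mathbb EZ_{n+1}\le\Lambda_\gamma(n+1)\,\mathbb EZ_n$, and (9) proves the bound.

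Now suppose that the support of $\nu$ contains two points $\zeta_1\ne\zeta_2$. We have

$$b(\zeta)=\zeta^{-1}\prod_j\frac{1-\bar w_j\zeta}{\zeta-w_j}.$$

As all $w_j$ approach a third point of $\mathbb T$, the ratio $b(\zeta_1)/b(\zeta_2)$ tends to $\zeta_2/\zeta_1\ne1$. So $b(\zeta_1)\ne b(\zeta_2)$ with positive probability, including when $n=0$. On that event, for almost every $\alpha_n$, the continuous function $|1-\alpha_nb|$ is not constant on the support of $\nu$. Then (10) is strict. ∎

**Lemma 5 (From the Disc to the Circle).** *Let $Q$ be monic of degree $n$, let $|\eta|=1$, and put $P=zQ+\eta Q^*$. Then*

$$\|\theta P\|^2\le2(n+\gamma+1)\,\|\theta Q\|_{\mathbb D}^2.$$

*Proof.* For $r<1$, the function $\theta(rz)$ belongs to $\mathcal C_\gamma$. By bounded convergence as $r\to1$, we may assume that $\theta$ is analytic and zero-free near the closed disc.

Two identities hold on $\mathbb T$:

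$$|P|^2=2\operatorname{Re}(zQ\bar P),\qquad \operatorname{Re}(zP'\bar P)=\frac{n+1}2|P|^2. \tag{11}$$

The first follows from $|zQ|=|\eta Q^*|$. For the second, note that $\eta^{-1/2}e^{-i(n+1)s/2}P(e^{is})$ is real, and differentiate in $s$.

Put $U=\theta P$ and $V=\theta Q$. The delay condition and the second identity give, on $\mathbb T$,

$$\operatorname{Re}(zU'\bar U)=|U|^2\operatorname{Re}\frac{z\theta'}{\theta}+|\theta|^2\operatorname{Re}(zP'\bar P)\le\frac{n+\gamma+1}2|U|^2.$$

Averaging over $\mathbb T$ yields $\sum_kk|U_k|^2\le\frac{n+\gamma+1}{2}\|U\|^2$. The first identity in (11) and Cauchy–Schwarz now give

$$\|U\|^2=2\operatorname{Re}\sum_{k\ge0}V_k\overline{U_{k+1}}\le2\|V\|_{\mathbb D}\Big(\sum_kk|U_k|^2\Big)^{1/2}\le\sqrt{2(n+\gamma+1)}\;\|V\|_{\mathbb D}\|U\|.$$

Divide by $\|U\|$ and square. ∎

*Proof of Theorem 2.* Equip polynomials with the inner product whose norm is $\|\cdot\|_\theta=\|\theta\,\cdot\|$. Let $f$ and $g$ be the residuals of $z^{n+1}$ and $1$ after projection on $\operatorname{span}(z,\dots,z^n)$. Both have squared norm $E_n$. Projecting $g$ on $f$ gives $E_{n+1}=E_n-|\langle f,g\rangle_\theta|^2/E_n$. Hence $|\langle f,g\rangle_\theta|=\kappa_nE_n$, and some $\eta\in\mathbb T$ satisfies

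$$\|f+\eta g\|_\theta^2=2E_n(1+\kappa_n).$$

Take $Q$ from Lemma 4. The polynomial $P=zQ+\eta Q^*$ is monic of degree $n+1$ with constant term $\eta$, so its residual is $f+\eta g$. By Lemmas 4 and 5,

$$E_n(1+\kappa_n)\le\tfrac12\|\theta P\|^2\le\frac{n+\gamma+1}{n+1}\Lambda_\gamma(n+1)=\Lambda_\gamma(n)(1+a_n).$$

This proves (6), with strict inequality unless $\nu$ is a point mass.

Put $\rho_n=E_n/\Lambda_\gamma(n)$. By (6) and (4),

$$\rho_n\le\frac{1+a_n}{1+\kappa_n},\qquad \rho_{n+1}=\rho_n\,\frac{1-\kappa_n^2}{1-a_n^2}. \tag{12}$$

Suppose that $\rho_n>1$. The first relation gives $\kappa_n<a_n$, and the second then gives $\rho_{n+1}>\rho_n$. By induction, $\rho_k\ge\rho_n>1$ for all $k\ge n$. But $\rho_k\le1+a_k\to1$. This contradiction proves (7).

If $\nu$ is not a point mass and $\rho_n=1$, the strict form of (6) gives $\kappa_n<a_n$. Then $\rho_{n+1}>1$ by (12), contradicting (7). So equality requires $\theta=(1-\zeta z)^\gamma$.

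Conversely, $E_n=D_{n+1}/D_n$, where $D_n$ is the $n\times n$ Toeplitz determinant of $|\theta|^2$. For $\theta=(1-z)^\gamma$, it is classical that

$$D_n=\prod_{j=1}^n\frac{\Gamma(j)\,\Gamma(j+2\gamma)}{\Gamma(j+\gamma)^2}$$

(Böttcher and Silbermann 1985; Keating and Snaith 2000). Thus $E_n=\Lambda_\gamma(n)$. Rotating $z$ does not change $E_n$. ∎

### Appendix B: Loss Analysis

*Proof of Theorem 1(a).* First let $S=1$. Put $\theta(z)=\det(I-zG)=\sum_{i=0}^d\theta_iz^i$. By (3), $\theta\in\mathcal C_d$.

Equation (1) gives $x_{s+1}=Gx_s+By_s$. So for $s>d$ and $0\le i\le d$, the difference $x_{s-i}-G^{d-i}x_{s-d}$ is a fixed linear function of $y_{s-d},\dots,y_{s-1}$. By the Cayley–Hamilton theorem, $\sum_i\theta_iG^{d-i}=0$. Since $e_s=y_s-Cx_s$, it follows that

$$\theta(\mathsf D)e_s=y_s-(\text{a fixed linear function of }y_{s-d},\dots,y_{s-1}).$$

Apply $Q(\mathsf D)$, where $Q$ attains $E_{H-d}(\theta)$. The result is a linear forecaster of $y_{t+1}$ with window $H$ and error $(\theta Q)(\mathsf D)e_{t+1}$. This error does not involve $x_1$, and its covariance is $E_{H-d}(\theta)\,\Sigma_*(1)$. Theorem 2 gives $E_{H-d}(\theta)\le R(H,d)$.

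For general $S$, group the observations into blocks of length $S$, aligned so that $Y$ is one block. Let $x$ be the state at the start of a block $\tilde y$. Then $\tilde y=\tilde Cx+\tilde e$, where $\tilde e$ is a unit lower triangular transform of the noises in that block. The sequence $\tilde e$ is white with covariance $\Sigma_*(S)$. The next block starts from state $A^Sx+\tilde B\tilde e$, for some matrix $\tilde B$. That state also equals $G^Sx$ plus a linear function of $\tilde y$, identically in $(x,\tilde y)$. Hence $A^S-\tilde B\tilde C=G^S$, and the blocked series has order $d$. Apply the one-step result with $\lfloor H/S\rfloor$ blocks. ∎

The lower bounds use the following limit.

**Lemma 6 (Large Amplitudes).** *Let $\chi$ be a real polynomial of degree $k$ with $\chi(0)=1$. Let $v$ be a nondegenerate centered Gaussian element of the $k$-dimensional solution space of $\chi(\mathsf D)v=0$. Let $y^0$ be an independent centered Gaussian scalar series with nonsingular finite-dimensional covariances, and put $y=y^0+\tau v$.*

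*As $\tau\to\infty$, the Bayesian loss for $y_{t+s}$ tends to the least loss on $y^0$ among linear forecasters that are exact on all solutions. The limit is infinite if there is no such forecaster. If $s=1$ and $\chi(\mathsf D)y^0=\theta(\mathsf D)e$ with unit-variance white noise $e$, the limit is $E_{H-k}(\theta)$ for $H\ge k$, and infinity otherwise.*

*Proof.* The Bayesian forecaster is linear. Weights $w$ have loss $\ell_0(w)+\tau^2\ell_1(w)$, where $\ell_0$ is a coercive quadratic and $\ell_1\ge0$ is a quadratic that vanishes precisely on exact forecasters. The minimum is nondecreasing in $\tau$ and at most $\min\{\ell_0:\ell_1=0\}$. If it stays bounded, the minimizers have a limit point with $\ell_1=0$. This proves the first claim.

For $s=1$, the error is $r(\mathsf D)y_{t+1}$ with $r(0)=1$ and $\deg r\le H$. Write $r=\chi Q+r_0$ with $\deg r_0<k$. Any $k$ consecutive values of a solution can be prescribed, so exactness means $r_0=0$. The error is then $(\theta Q)(\mathsf D)e_{t+1}$. ∎

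*Proof of Theorem 1(b).* Let $\theta$ be a real polynomial with $\theta(0)=1$ and $d$ distinct zeros, all on $\mathbb T$. Apply Lemma 6 with $\chi=\theta$ and $y^0=e$. Choose $v$ to have independent standard Gaussian coefficients in the sine and cosine basis. Then $y$ is stationary and has order $d$, with $B=0$ and $L_*(1)=1$.

Its Bayesian loss tends to $E_{H-d}(\theta)$, or to infinity if $H<d$. As a ratio of Toeplitz determinants, $E_{H-d}$ is continuous in the coefficients of $\theta$. Letting all zeros tend to $1$ gives the limit $E_{H-d}((1-z)^d)=R(H,d)$. Taking $\theta=(1-z)^d$ directly gives the same value for a polynomial trend. ∎

*Proof of Theorem 1(c).* Put $q=d-1$ and let $y_j=y_{j-1}+u(j)+e_j$, where $e$ is standard Gaussian white noise and $u$ is a polynomial of degree less than $q$. Use $y_{j-1}$ and the Taylor coefficients of $u$ at $j$ as the state. Then the eigenvalues of $G$ are $0$ and $1$, so $y$ has order $d$.

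Give $y_0$ and the coefficients of $u$ independent $\mathcal N(0,\tau^2)$ laws. By Lemma 6 with $\chi=(1-z)^d$, it suffices to consider forecasters that are exact on polynomials of degree less than $d$. Such a forecaster of $y_{t+s}$ has the form

$$y_t+\sum_{i\in I}w_i(y_i-y_{i-1}),\qquad I=\{t-H+2,\dots,t\},$$

where $\sum_{i\in I}w_iu(i)=\sum_{j=1}^su(t+j)$ for all $u$ of degree less than $q$. Its loss is $s+|w|^2$, while the oracle loss is $s$.

Let $p_0,\dots,p_{q-1}$ be the orthonormal polynomials for counting measure on $I$, with positive leading coefficients. Their zeros lie in the convex hull of $I$, so they are positive and nondecreasing beyond $t$. Bessel's inequality gives

$$|w|^2\ge\sum_{k<q}\Big(\sum_{j=1}^sp_k(t+j)\Big)^2\ge s^2\sum_{k<q}p_k(t+1)^2.$$

The last sum is the least value of $|w|^2$ when $s=1$. It therefore equals $E_{H-1-q}((1-z)^q)-1=R(H-1,q)-1$, which is at least $q^2/H$ by (5). So the limiting loss at lead $s$ is at least $s+s^2q^2/H$. Take $s=S$ for the first claim, and sum over $s\le S$ for the second. ∎

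*Proof of Theorem 3.* Let $Q$ attain $E_{H+j-p}(\theta)$. The filter $\chi Q$ defines a one-step forecaster with window $H+j$. Its loss is at most $\sigma^2\Lambda_\gamma(H-p+j)$, where $\sigma^2=\operatorname{Var}e_t$.

By Gram–Schmidt, $\det\Sigma(H,S)$ is the product of the optimal one-step linear losses with windows $H,\dots,H+S-1$. The oracle error is a unit triangular transform of the future noises, so $\det\Sigma_*(S)=\sigma^{2S}$. This proves the determinant bound, and Theorem 2 gives its equality case. All eigenvalues of $\Sigma_*^{-1/2}\Sigma\,\Sigma_*^{-1/2}$ are at least one, so each is at most their product. This proves the matrix bound.

Finally, (4) gives, for $n\ge1$,

$$\log\Lambda_\gamma(n)\le\sum_{k\ge n}\frac{a_k^2}{1-a_k^2}\le\sum_{k\ge n}\frac{\gamma^2}{(k+1)^2}\le\frac{\gamma^2}{n+1/2}\le\gamma^2\log\frac{n+1}{n}.$$

The bound on $\Pi$ follows by telescoping. ∎

*Proof of Corollary 1.* Let $n\ge d$, $h=T/n$, $z_j=e^{\lambda_jh}$ and $\chi(z)=\prod_j(1-z_jz)$. Form $\theta\in\mathcal C_d$ from $\chi$ by replacing each $z_j$ of modulus greater than one with $1/\bar z_j$. On $\mathbb T$ we have $|\chi|=M|\theta|$, where $M=\prod_j\max\{1,|z_j|\}$.

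Theorem 2 provides a multiple $r$ of $\chi$ with $r(0)=1$, $\deg r\le n$ and $\|r\|^2\le M^2R(n,d)$. This filter annihilates the samples of $f$, so $f(T)=-\sum_{k=1}^nr_kf(T-kh)$. By Cauchy–Schwarz,

$$|f(T)|^2\le\frac{M^2R(n,d)-1}{h}\cdot h\sum_{k=1}^n|f(T-kh)|^2.$$

Let $n\to\infty$ and use (5) to obtain the first claim.

For imaginary exponents, apply that claim on $[0,t]$, and on $[t,1]$ with time reversed:

$$t\,|f(t)|^2\le d^2\int_0^t|f|^2,\qquad(1-t)\,|f(t)|^2\le d^2\int_t^1|f|^2.$$

Adding these proves the second claim.

As $\omega\to0$, the functions $((e^{i\omega t}-1)/(i\omega))^k$ converge uniformly to $t^k$. Hence every polynomial of degree less than $d$ is a uniform limit of admissible sums. With $P_k$ the Legendre polynomials, $f(t)=\sum_{k<d}(2k+1)P_k(2t-1)$ has $f(1)=d^2$ and $\|f\|_{L^2[0,1]}=d$. So the constant is sharp. ∎

*Proof of Lemma 1.* Let $\mathcal H_t$ be the closed span of the coordinates of $y_s$ for $s<t$. The projections on $\mathcal H_t$ of the coordinates of $y_s$, $s\ge t$, span a space whose dimension is the Hankel rank. Let $x_t$ be an orthonormal basis of this space, transported by the time shift.

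Since $\mathcal H_{t+1}=\mathcal H_t\oplus\operatorname{span}(e_t)$, equations (1) hold for some $A,B,C$. Taking covariances gives $AA^\top\preceq I$. The projection of $y_t$ on the closed span of the innovations is $\psi(\mathsf D)e_t$, where $\psi(z)=I+zC(I-zA)^{-1}B$.

By definition, $e_t$ is an $L^2$ limit of $P_k(\mathsf D)y_t$ for matrix polynomials $P_k$. Project on the innovations. Since their covariance is nonsingular, the coefficients of $P_k\psi$ converge in $\ell^2$ to those of $I$. Thus $P_k(z)\psi(z)\to I$ for every $z\in\mathbb D$, and $\psi(z)$ is invertible. Consequently

$$\det(I-zG)=\det(I-zA)\det\psi(z)\ne0\qquad(z\in\mathbb D).$$

If the rank is less than $d$, pad the state with zeros. ∎

*Proof of Lemma 2.* The regression residual is independent of $X$. Given the $N\times FH$ design matrix $Z$, the expected excess loss is therefore $L_{\rm Bayes}(H,1)\operatorname{tr}((Z^\top Z)^{-1}\operatorname{Cov}X)$. The inverse Wishart formula $\mathbb E(Z^\top Z)^{-1}=(\operatorname{Cov}X)^{-1}/(N-FH-1)$ completes the proof. ∎

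### Appendix C: Horizon Selection

*Proof of (5).* Put $h=H+\frac12$ and $\xi_j=(j-\frac12)/h$. Then $R(H,d)=\prod_{j=1}^d\frac{1+\xi_j}{1-\xi_j}$. For $0\le\xi<1$,

$$2\xi\le\log\frac{1+\xi}{1-\xi}\le2\xi+\frac{2\xi^3}{3(1-\xi^2)}.$$

Since $2\sum_j\xi_j=d^2/h$ and $\sum_j\xi_j^3\le d^4/(4h^3)$,

$$\frac{d^2}h\le\log R(H,d)\le\frac{d^2}h+\frac{d^4}{6h(h^2-d^2)}.$$

If $H\ge d^2$, then $h^2-d^2\ge H^2$. The last term is then at most $d^2/(6hH)$, which is less than $d^2/H-d^2/h$. ∎

*Proof of Corollary 2.* Let

$$\theta(z)=(1-z)^2\prod_{j=1}^J\big(1-2z\cos(2\pi/T_j)+z^2\big)\in\mathcal C_q,$$

and let $Q$ attain $E_{H-p-q}(\theta)$. The filter $\phi\theta Q$ defines a forecaster with loss $\sigma^2E_{H-p-q}(\theta)$, whatever the unknown quantities are. The noiseless trajectories of (2) are exactly the solutions of $(\phi\theta)(\mathsf D)v=0$. By Lemma 6 with $\chi=\phi\theta$, the same value is a limit of Bayesian losses. Hence $L=\sigma^2E_{H-p-q}(\theta)$.

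Theorem 2 gives the upper bound. It is approached as the periods grow, because $\theta\to(1-z)^q$. For the lower bound, $r=\theta Q$ has degree at most $H-p$, with $r(0)=1$ and $r(1)=0$. Cauchy–Schwarz gives $\|r\|^2\ge1+1/(H-p)$. ∎

*Proof of Theorem 6.* (a) Take independent copies of the clients, and put $\bar y=\sum_k\sqrt{\pi_k}\,y^{(k)}$. The average loss of any shared linear forecaster equals its loss on $\bar y$. The Hankel matrix of $\bar y$ is the weighted sum of the clients' Hankel matrices, so its rank is at most $Kd$. Its innovation covariance dominates the weighted sum of theirs and is therefore nonsingular. Apply Lemma 1 and Theorem 1(a) to $\bar y$, whose oracle loss is $L_{\rm sh}(\infty,S)$.

(b) Give each client unit Gaussian white noise plus $d/2$ sinusoids with independent $\mathcal N(0,\tau^2)$ sine and cosine coefficients. Choose all $Kd/2$ frequencies distinct in $(0,\pi)$. Then $\bar y$ has order $Kd$ with $B=0$ and unit noise, so $L_{\rm sh}(\infty,1)=1$ by Theorem 1(a). Let $\tau\to\infty$, and then let all frequencies tend to zero. As in the proof of Theorem 1(b), Lemma 6 gives $L_{\rm sh}(H,1)\to R(H,Kd)$.

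(c) We combine Theorem 1 with the chain-rule argument of Sharan et al. (2018). Draw the client $c$ from $\pi$, and predict with the conditional density of the resulting mixture process. With window $j$, the expected log loss is the conditional differential entropy $\ell_j=h(y_{j+1}\mid y_1,\dots,y_j)$. By stationarity, $\ell_j$ is nonincreasing.

Let $\ell_*$ be the client-specific infinite-history benchmark, and put $j_0=\lceil H/2\rceil\ge d^2$. Each client is Gaussian, so for $j\ge j_0$ Theorem 1(a) and (5) give

$$\ell_j=h(y_{j+1}\mid y_1,\dots,y_j,c)+I_j\le\ell_*+\frac{d^2}{2j_0}+I_j,$$

where $I_j=I(c\,;y_{j+1}\mid y_1,\dots,y_j)$. The chain rule gives $\sum_jI_j\le\log K$. There are at least $H/2$ indices $j$ with $j_0\le j\le H$. Averaging over them yields

$$\ell_H\le\ell_*+\frac{d^2+2\log K}{H}.\qquad∎$$
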